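# Efficiency in Misspecified Models: Stein's Effect under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skouras and Dawid showed that, in a misspecified model, an extremum estimator tracks the data-dependent minimizer of the cumulative conditional risk. We ask how far any other estimator can improve on it. We treat least squares for $T$ observations in $\mathbb R^d$, with Gaussian innovations of known variance and conditional means that may depend arbitrarily on the past. If $d\le2$ and the set of fitted values is closed and convex, least squares is admissible however many parameters there are, so Stein's paradox disappears. If $d\ge3$ and a constant level is fitted, the largest fraction of the risk that a minimax estimator can save is of exact order $\min(1,d/T)$. For independent observations this fraction is at least $1-2/d$. Finally, in linear regression with a non-random design whose squared leverages have a small sum, any reduction of the root mean squared error at one process costs an almost equal increase at another. This trade-off is asymptotically sharp.

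**Keywords:** Admissibility; Extremum estimators; Feedback; James–Stein estimator; Minimax; Misspecification; Prediction.

## 1 Introduction

When a statistical model is wrong, we must first decide what its parameter estimate is meant to estimate. White (1994) takes the parameter value with the smallest expected loss. Skouras and Dawid (2000) observed that this choice fails for strongly dependent data. They replaced it by the value $\theta_T^{**}$ that minimizes the sum of the conditional one-step-ahead risks along the observed sequence, and gave conditions under which the extremum estimator $\hat\theta_T$ approaches this random target.

Consistency leaves open whether $\hat\theta_T$ is a good estimator of $\theta_T^{**}$. For White's target the answer is classical. With independent Gaussian observations and three or more parameters, least squares can be uniformly improved, and in high dimension almost all of its risk can be removed at a chosen point at no cost elsewhere. We show that the answer for $\theta_T^{**}$ is very different. The reason is *feedback*: later conditional means can react to earlier errors, and so can move the target to where shrinkage does harm.

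We use the following framework. Observations $Y_1,\dots,Y_T$ take values in $\mathbb R^d$. We write $Y^t=(Y_1,\dots,Y_t)$ and $Y=Y^T$. A quantity indexed by $t$ is *predictable* if it is a Borel function of $Y^{t-1}$, and $E_{t-1}$ denotes conditional expectation given $Y^{t-1}$.

**Assumption G. [Gaussian Innovations]** $Y_t=m_t+\epsilon_t$, where $m_t$ is predictable and $\epsilon_1,\dots,\epsilon_T$ are independent $N(0,I_d)$.

This assumption is in force throughout. We write $\mathcal P$ for the family of all such processes, and $P_0$ for the one with all $m_t=0$.

The model issues predictable forecasts $f_t(\theta)$, $\theta\in\Theta$, and need not contain the truth. With squared error loss, $\hat\theta_T$ and $\theta_T^{**}$ minimize, respectively,
$$L_T(\theta)=\sum_{t=1}^T|Y_t-f_t(\theta)|^2,\qquad L_T^{**}(\theta)=\sum_{t=1}^TE_{t-1}|Y_t-f_t(\theta)|^2=dT+\sum_{t=1}^T|m_t-f_t(\theta)|^2 .$$
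We judge an estimator $\delta=\delta(Y)$ by its excess predictive risk
$$R(P,\delta)=E_P\{L_T^{**}(\delta)-L_T^{**}(\theta_T^{**})\}.$$

In §2 we review earlier work, and in §3 we give two examples of what feedback can do. In §4 we prove admissibility for $d\le2$ and convex models. In §5 we determine the order of the best possible improvement when a constant level is fitted, and in §6 the exact asymptotic trade-off for non-random designs. Some applications are discussed in §7. The proofs are in the Appendix.

## 2 Stein's approach

We first specialize to linear models.

**Assumption L. [Linear Model, Non-random Design]** $\Theta=\mathbb R^p$ and $f_t(\theta)=x_t'\theta$, where the $p\times d$ matrices $x_t$ are non-random and $V=\sum_tx_tx_t'$ is non-singular.

Under L we have $\hat\theta_T-\theta_T^{**}=V^{-1}\sum_tx_t\epsilon_t$ and
$$R(P,\delta)=E_P\,(\delta-\theta_T^{**})'V(\delta-\theta_T^{**}).$$
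Thus $R(P,\hat\theta_T)=p$ for all $P$. Define the relative risk and its worst case by
$$r(P,\delta)=R(P,\delta)/p,\qquad \bar r(\delta)=\sup_{P\in\mathcal P}r(P,\delta).$$
Least squares is minimax, since it is already minimax when the $m_t$ are constants. For $\eta\ge0$ put
$$\Gamma(\eta)=\sup\{1-r(P,\delta):\ P\in\mathcal P,\ \bar r(\delta)\le1+\eta\}.$$
This is the largest fraction of the risk that can be saved at some process if the worst case may rise by the fraction $\eta$.

When the $m_t$ are constants, the observations are independent and $\theta_T^{**}$ is White's target. The problem is then that of a $p$-variate Normal mean, and least squares is admissible only for $p\le2$ (Stein, 1956; Brown, 1971). For $p\ge3$ the estimator of James and Stein (1961) is minimax and has relative risk $2/p$ at $P_0$. The analogue of $\Gamma(0)$ is therefore at least $1-2/p$. Compromises between the risk at a point and the maximum risk were studied by Hodges and Lehmann (1952), Efron and Morris (1971), Bickel (1983) and Brown and Low (1996).

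Less is known for random targets. Dawid and Tewari (2022), building on the martingale laws of Rakhlin, Sridharan and Tewari (2015), characterize when the excess conditional risk can be made to vanish in classification and regression. Their results do not address admissibility or exact constants. Closest to our problem, Privault and Réveillac (2008) estimate an adapted drift in continuous time and prove minimax and Cramér–Rao bounds; see also Musta, Pratelli and Trevisan (2015). Their Stein-type estimators are computed from the data in the case of a deterministic drift. Perlman and Chaudhuri (2012) show that Stein's effect can be reversed when the point towards which one shrinks depends on the data. As far as we know, the improvement available to an arbitrary estimator of $\theta_T^{**}$ has not been determined before.

## 3 Counterexamples

**Example 1 (James–Stein under feedback)** Let $d=1$, $T=p=3$ and $f_t(\theta)=\theta_t$. The risk of $(1-|Y|^{-2})Y$ exceeds that of least squares by
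$$E\{(1-2\langle Y,\epsilon\rangle)/|Y|^2\}.$$
Take $m_1=\mu>0$ and $m_3=0$. Let $m_2=0$ if $|Y_1|\le\mu$, and $m_2=b$ otherwise. As $b\to\infty$ the excess tends to
$$E\left\{\frac{1-2\mu\epsilon_1-2|\epsilon|^2}{(\mu+\epsilon_1)^2+\epsilon_2^2+\epsilon_3^2};\ -2\mu\le\epsilon_1\le0\right\}=\frac{\sqrt{2/\pi}}{\mu}+O(\mu^{-2}),$$
which is positive for large $\mu$. The process switches the shrinkage off just when it would have helped. □

**Example 2 (A hidden change of sign)** Fit a constant level, $f_t(\theta)=\theta$, so that $\hat\theta_T=\bar Y$ and $\theta_T^{**}=T^{-1}\sum_t m_t$. For $N>1$ let $\sigma=(N+1)/(N-1)$, and set
$$m_t=-(1+\sigma)U_{t-1}/N,\qquad U_t=U_{t-1}+\epsilon_t+Y_t/\sigma .$$
Each value of $U_0$ defines a member of $\mathcal P$. If $U_0\sim N(0,NI_d)$, then the $Y_t$ are exactly independent $N(0,\sigma^2I_d)$, and $U_T\sim N(0,NI_d)$; this is checked in the proof of Theorem 3. Moreover,
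$$\theta_T^{**}=(1+1/\sigma)\bar Y-(U_T-U_0)/T .$$
When $\sqrt{dT}\ll N\ll T$, the data cannot be told apart from data generated by $P_0$. Yet the target is close to $2\bar Y$, whereas under $P_0$ it is $0$. Least squares lies halfway between the two. □

Example 2 is an all-pass filter (Breidt, Davis and Trindade, 2001). Its continuous-time relatives are Lévy's non-canonical representations of Brownian motion; see Jeulin and Yor (1990). These objects are classical, and we use them here to build least favourable priors.

## 4 Admissibility

Example 1 defeats one estimator. We now show that the same kind of process defeats them all. Write $f(\theta)=(f_1(\theta),\dots,f_T(\theta))\in\mathbb R^{dT}$.

**Assumption C. [Convex Model]** For every value of $Y$, the set $\{f(\theta):\theta\in\Theta\}$ is closed and convex. The estimator $\hat\theta_T$ and the excess losses are measurable.

Assumption C allows linear regression on any predictable regressors, with any number of parameters. It also covers constrained and non-parametric fits such as isotonic regression.

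Call $P\in\mathcal P$ a *threshold process* if, for some constants $K>0$ and $a_t,b_t\in\mathbb R^d$,
$$m_t=a_t\ \text{ if }|Y_{t-1}|\le K,\qquad m_t=b_t\ \text{ otherwise}\qquad(Y_0:=0).$$

**Theorem 1** *Let $d\le2$, and suppose that G and C hold. If $R(P,\delta)\le R(P,\hat\theta_T)$ for every threshold process $P$, then $f(\delta)=f(\hat\theta_T)$ for Lebesgue-almost all $Y$. In particular $\hat\theta_T$ is admissible over $\mathcal P$. Under L it is, up to null sets, the only minimax estimator, for every $p$.*

The relevant dimension is thus the number of coordinates that arrive simultaneously, not the number of parameters. The proof applies the method of Blyth (1951) one time step at a time.

## 5 The Size of Stein's Effect

For $d\ge3$ Theorem 1 fails, because one can apply the James–Stein estimator to $Y_1$ alone. When a constant level is fitted, this saves less than the risk contributed by one observation. The next theorem shows that a minimax estimator can save the equivalent of about $\min(d,T)$ observations, and no more.

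**Theorem 2** *Suppose that G holds and $f_t(\theta)=\theta\in\mathbb R^d$. There are absolute constants $0<c<C$ such that, for all $d\ge3$, $T\ge1$ and $\eta\ge0$,*
$$c\,\min\{1,\ \eta+d/T\}\ \le\ \Gamma(\eta)\ \le\ C\min\{1,\ \eta+d/T\}.$$
*The upper bound also holds for $d\le2$. Moreover, $\Gamma(0)\to1$ as $d/T\to\infty$.*

There is therefore a transition at $d\asymp T$. Far above it Stein's effect survives in full, and far below it the effect vanishes.

The estimator giving the lower bound estimates the conditional means by zero for as long as the squared lengths of the observations look like pure noise. For the upper bound we need a flexible version of Example 2.

By a *mixture* we mean a process with $m_t=m_t(\omega,Y^{t-1})$, where $\omega$ is random and independent of the innovations. Equivalently, it is a prior on $\mathcal P$. The following lemma says that a slight inflation of the variance lets us prescribe the posterior mean of the total error almost at will.

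**Lemma 1 (Hiding the feedback)** *Let $n_t$, $\sigma_t^2$ and $w_t$ be predictable. Suppose that $(n_t)$ is non-negative, non-decreasing and bounded, and that*
$$1+\frac8{n_t+t}\le\sigma_t^2\le2,\qquad|w_t|\le\tfrac12 .$$
*Then there is a mixture under which $Y_t$ given $Y^{t-1}$ is $N(0,\sigma_t^2I_d)$, and*
$$E\Big|E\Big(\sum_t\epsilon_t\,\Big|\,Y\Big)-\sum_tw_tY_t\Big|^2\le\frac d2\,E(n_T+1).$$

The law of the data does not depend on $(w_t)$. An estimator must therefore cope with all these posterior means at once.

## 6 The Exact Trade-off

For a general non-random design, let
$$H_t=x_t'V^{-1}x_t,\qquad\Lambda=\sum_{t=1}^T\operatorname{tr}(H_t^2).$$
For $d=1$, $\Lambda$ is the sum of the squared leverages. For a constant level, $\Lambda=d/T$.

**Theorem 3** *Suppose that G and L hold.*

*(a) For every estimator $\delta$ and every $P\in\mathcal P$,*
$$\sqrt{r(P,\delta)}+\sqrt{\bar r(\delta)}\ \ge\ 2-18\Lambda^{1/6}.$$

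*(b) Let $\Gamma_\infty(\eta)=1-(2-\sqrt{1+\eta})_+^2$. For all $\eta\ge0$,*
$$\Gamma_\infty(\eta)-2/p\ \le\ \Gamma(\eta)\ \le\ \Gamma_\infty(\eta)+36\Lambda^{1/6},$$
$$\eta-\eta^2\ \le\ \Gamma(\eta)\ \le\ \eta+36\Lambda^{1/6}.$$

As $\Lambda\to0$, part (b) gives the slope of the trade-off at the origin in every dimension: a small gain costs an equal loss. If also $p\to\infty$, it gives the whole curve. The lower bounds in (b) are attained by a limited translation rule in the spirit of Efron and Morris (1971).

## 7 Examples

**Example 3 (Linear stochastic regression)** Skouras and Dawid (2000, Example 3) regress a scalar $Y_t$ on predictable regressors, leaving the true conditional mean unrestricted. Suppose the innovations are standard Normal and the regressors are functions of past responses. By Theorem 1, their least squares estimator is admissible for every $p$ and $T$, and every such choice of regressors. No eigenvalue condition is needed.

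If the design is non-random with leverages $O(p/T)$, then $\Lambda=O(p^2/T)$. For $p^2=o(T)$, Theorem 3 shows that halving the root mean squared error at one process increases it by at least $50\%-o(1)$ at another. □

**Example 4 (A constant level)** Skouras and Dawid (2000, Example 4) fit a constant to an autoregression. Consider the same fit to $d$ series generated by any member of $\mathcal P$, with $d\ge3$ fixed. For independent data, shrinkage can save a fixed fraction of the risk however large $T$ is. By Theorem 2, an estimator that is never worse than $\bar Y$ over $\mathcal P$ saves a fraction $O(1/T)$ at every process, including the independent ones. □

Our results concern squared error and Gaussian innovations of known variance. We have not treated non-convex models, and Theorem 2 is proved only for a constant level. We have not optimized the numerical constants or the exponent $1/6$.

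## A Proofs

We write $E_0$ for expectation under $P_0$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. The letter $C$ denotes absolute constants that may change from line to line. We begin with two elementary lemmas.

**Lemma 2** *Under L, for each $P^*\in\mathcal P$ and each $\delta$ there is an estimator $\delta'$ with $r(P_0,\delta')=r(P^*,\delta)$ and $\bar r(\delta')=\bar r(\delta)$.*

*Proof.* Let $m_t^*$ be the conditional means of $P^*$. The map $\Phi(y)=(y_t-m_t^*(y^{t-1}))_{t\le T}$ is a Borel bijection, and its inverse is computed recursively. If $Y$ satisfies G, then so does $\Phi(Y)$, with the same innovations. This defines a bijection of $\mathcal P$ that sends $P^*$ to $P_0$.

Write $\delta=\hat\theta_T+g(Y)$. Since $\delta-\theta_T^{**}=g(Y)+V^{-1}\sum_tx_t\epsilon_t$, the estimator $\delta'=\hat\theta_T+g\circ\Phi^{-1}(Y)$ has the required risks. □

**Lemma 3** *Let $S$ be a fixed linear function of the innovations, and let $\Delta\ge0$. Consider a mixture under which $Y$ has law $Q$, and put $\tilde S=E(S\mid Y)$. If $E_P|g(Y)+S|^2\le E|S|^2+\Delta$ for every $P$ in the mixture, then*
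$$E_Q\{|g|^2+2\langle g,\tilde S\rangle\}\le\Delta,\qquad\|g\|_Q\le\sqrt\Delta+2\|\tilde S\|_Q .$$

*Proof.* Average the hypothesis over the prior. Since
$$E|g+S|^2=E|g+\tilde S|^2+E|S|^2-E|\tilde S|^2,$$
we obtain $\|g+\tilde S\|_Q^2\le\Delta+\|\tilde S\|_Q^2$. Both claims follow. □

### Proof of Theorem 1

The fitted vector $\hat f=f(\hat\theta_T)$ is the projection of $Y$ on a closed convex set. Let $\hat f+v$ be any point of that set. Then $\langle v,\hat f-Y\rangle\ge0$, and so
$$|\hat f+v-m|^2-|\hat f-m|^2\ \ge\ |v|^2+2\langle v,\epsilon\rangle=|v+\epsilon|^2-|\epsilon|^2. \tag{1}$$
In particular $R(P,\hat\theta_T)\le dT<\infty$. Put $g=f(\delta)-\hat f$. By (1) and the hypothesis, $E_P|g+\epsilon|^2\le E|\epsilon|^2$ for every threshold process. We show that this forces $g=0$ almost everywhere.

Fix $K$, let $B=\{y\in\mathbb R^d:|y|\le K\}$, and let $|B|$ be its volume. Take compactly supported Lipschitz functions $u_t:\mathbb R^d\to[0,1]$ that equal $1$ on the unit ball, and put
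$$Z_t=\int u_t^2,\qquad D_t=\int|\nabla u_t|^2 .$$
Because $d\le2$, $D_t$ can be made arbitrarily small. For this, let $u_t$ fall to zero at a large radius, linearly in $|y|$ if $d=1$ and linearly in $\log|y|$ if $d=2$.

Give the constants of the threshold process independent priors: $a_t$ has density $u_t^2/Z_t$, and $b_t\sim N(0,\sigma^2I_d)$. Let $\phi$ be the standard Normal density and $q_t=(u_t^2/Z_t)*\phi$. There is $c_K>0$, depending only on $K$ and $d$, such that
$$q_t\le1/Z_t,\qquad q_t\ge c_K/Z_t\ \text{ on }B,\qquad\int|\nabla q_t|^2/q_t\le4D_t/Z_t .$$
The last bound is the Cauchy–Schwarz inequality applied to $\nabla q_t=(2u_t\nabla u_t/Z_t)*\phi$.

The pair $(a_t,b_t)$ enters only the $t$-th factor of the likelihood. Hence the marginal law $Q$ is Markov, and there are two cases at time $t$.

* If $Y_{t-1}\in B$, then $Y_t$ has density $q_t$ and $E(\epsilon_t\mid Y)=-\nabla\log q_t(Y_t)$.
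* Otherwise $Y_t\sim N(0,(1+\sigma^2)I_d)$ and $E(\epsilon_t\mid Y)=Y_t/(1+\sigma^2)$.

Lemma 3, with $S=\epsilon$ and $\Delta=0$, now gives
$$\frac{c_K^T}{Z_1\cdots Z_T}\int_{B^T}|g|^2\ \le\ \|g\|_Q^2\ \le\ 4\sum_{t=1}^T\Big\{Q(Y_{t-1}\in B)\frac{4D_t}{Z_t}+\frac d{1+\sigma^2}\Big\}.$$
Also
$$Q(Y_t\in B)\le Q(Y_{t-1}\in B)\,|B|/Z_t+|B|(1+\sigma^2)^{-d/2}.$$
Letting $\sigma\to\infty$, we obtain
$$\int_{B^T}|g|^2\le16\,c_K^{-T}\sum_{t=1}^T|B|^{t-1}D_t\,Z_{t+1}\cdots Z_T .$$
Choose $u_T$ first, then $u_{T-1}$, and so on. In this order every term can be made as small as we please. Thus $g=0$ almost everywhere on $B^T$, and $K$ was arbitrary.

Every member of $\mathcal P$ has a Lebesgue density, so admissibility follows. Under L the risk of $\hat\theta_T$ is constant, which gives the last assertion. □

### Proof of Lemma 1

Let $\omega=(\xi_t,\zeta_t)_{t\le T}$ consist of independent $N(0,I_d)$ vectors. Put $n_0=-1$, $\alpha_t=(n_t-n_{t-1})/2$, $U_0=0$ and $v_0=0$. Define recursively
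$$U_t'=U_{t-1}+\sqrt{\alpha_t}\,\xi_t,\qquad v_t'=v_{t-1}+\alpha_t,\qquad\kappa_t=(1-w_t\sigma_t^2)/v_t',$$
$$m_t=-\kappa_tU_t'+(\sigma_t^2-1-\kappa_t^2v_t')^{1/2}\zeta_t,$$
$$U_t=U_t'+\epsilon_t-w_tY_t,\qquad v_t=v_t'+1-w_t^2\sigma_t^2 .$$
Since $w_t^2\sigma_t^2\le1/2$, we have $v_t'\ge(n_t+t)/2$. Therefore $\kappa_t^2v_t'\le8/(n_t+t)\le\sigma_t^2-1$, and the square root is real. Given $\omega$, the mean $m_t$ is a function of $Y^{t-1}$, because $\epsilon_s=Y_s-m_s$. So this is a mixture.

Suppose that $U_{t-1}$ given $Y^{t-1}$ is $N(0,v_{t-1}I_d)$. Given $Y^{t-1}$, the pair $(U_t'+\epsilon_t,Y_t)$ is then centred Gaussian, with
$$\operatorname{Var}(Y_t)=\sigma_t^2I_d,\qquad\operatorname{Cov}(U_t'+\epsilon_t,Y_t)=(1-\kappa_tv_t')I_d=w_t\sigma_t^2I_d .$$
Hence $U_t$ is conditionally independent of $Y_t$, and $U_t$ given $Y^t$ is $N(0,v_tI_d)$. By induction this holds for all $t$, and in particular $E(U_T\mid Y)=0$. Finally,
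$$\sum_t\epsilon_t-\sum_tw_tY_t=U_T-\sum_t\sqrt{\alpha_t}\,\xi_t,\qquad E\Big|\sum_t\sqrt{\alpha_t}\,\xi_t\Big|^2=\frac d2E(n_T+1).$$
Conditioning on $Y$ and applying Jensen's inequality completes the proof. □

### Proof of Theorem 2: upper bound

Put $g=T(\delta-\bar Y)$ and $S=\sum_t\epsilon_t$, so that $r(P,\delta)=E_P|g+S|^2/(dT)$. Suppose that $\bar r(\delta)\le1+\eta$, and let $\Delta=\eta dT$. We have $\Gamma\le1$ and
$$dT\{1-r(P_0,\delta)\}\le2|E_0\langle g,S\rangle|.$$
By Lemma 2 it therefore suffices to prove
$$|E_0\langle g,S\rangle|\le C(\Delta+d^2). \tag{2}$$
We bound a similar correlation under two laws with inflated variance, and then extrapolate to $P_0$.

**Step 1. Two laws that dominate $P_0$.** Let $n=2^{12}d$. We divide time into stages $k=0,1,\dots$. If step $t$ belongs to stage $k$, put $n_t=4^kn$ and $h_t=8/(n_t+t)$. Let
$$Z_t=\sum_{u\le t}h_u(d-|Y_u|^2).$$
Stage $k$ ends with the first step after which $Z$ has risen by more than $2^{-k}$ since the stage began. Thus $n_t$ and $h_t$ are predictable, and
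$$h_t\le\bar h_t:=8/(n+t),\qquad d\sum_t\bar h_t^2\le1/64 .$$
One step in stage $k$ raises $Z$ by at most $dh_t\le2^{-k}/512$. Hence $Z_t\le2.01$ for every $t$ and every data sequence.

For $s=1,2$, let $Q_s$ be the law under which $Y_t$ given $Y^{t-1}$ is $N(0,\sigma_t^2I_d)$, with $\sigma_t^2=(1-sh_t)^{-1}$. These variances satisfy the conditions of Lemma 1. The one-step density ratio of $Q_s$ to $P_0$ is $\rho_{s,t}=\rho_t(sh_t)$, where
$$\rho_t(x)=(1-x)^{d/2}\exp(x|Y_t|^2/2).$$
Let $M_{s,t}=\prod_{u\le t}\rho_{s,u}^{-1}$, with $M_{s,0}=1$. Since $-\log(1-x)\le x+x^2$ on $[0,1/2]$,
$$M_{s,t}\le\exp\Big(\frac s2Z_t+2d\sum_uh_u^2\Big)\le8. \tag{3}$$

Under $Q_s$ the process $Z$ is a supermartingale, and its increments have conditional variance at most $8dh_t^2$. In stage $k$ these variances sum to at most $512d/(4^kn)=4^{-k}/8$. By Kolmogorov's maximal inequality, a stage that has begun ends with conditional probability at most $1/8$. Hence
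$$E_{Q_s}n_T\le n\sum_k4^k8^{-k}=2n .$$
The error bound in Lemma 1 is therefore at most $b^2:=2dn=2^{13}d^2$.

**Step 2. Bounds under these laws.** Apply Lemmas 1 and 3 with $w_t=0$. This gives $\|g\|_{Q_s}\le\sqrt\Delta+2b$, and so by (3)
$$\|g\|_{P_0}\le\sqrt8\,(\sqrt\Delta+2b). \tag{4}$$
Apply them again with $w_t=\pm M_{s,t-1}/16$, which (3) permits. We get
$$\pm\tfrac18E_{Q_s}\Big\langle g,\sum_tM_{s,t-1}Y_t\Big\rangle\le\Delta-\|g\|_{Q_s}^2+2b\|g\|_{Q_s}\le\Delta+b^2 .$$
Define $A_{s,0}=0$ and $A_{s,t}=(A_{s,t-1}+Y_t)\rho_{s,t}$. Then $A_{s,T}=M_{s,T}^{-1}\sum_tM_{s,t-1}Y_t$, and a change of measure gives
$$|E_0\langle g,A_{s,T}\rangle|\le8(\Delta+b^2),\qquad s=1,2. \tag{5}$$

**Step 3. Extrapolation.** From now on we work under $P_0$, where $S=\sum_tY_t$. Let
$$B_t=2A_{1,t}-A_{2,t}-\sum_{u\le t}Y_u .$$
By (4), (5) and the Cauchy–Schwarz inequality, (2) will follow once we show that $E_0|B_T|^2\le Cd^2$.

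Let $0\le x\le2\bar h_t$, so that $dx\le1/256$. Then
$$E_0\rho_t(x)^2=\Big(1+\frac{x^2}{1-2x}\Big)^{d/2}\le1+2dx^2. \tag{6}$$
With $\psi=\{|Y_t|^2-d/(1-x)\}/2$, the derivatives in $x$ are
$$\rho_t'=\rho_t\psi,\qquad\rho_t''=\rho_t\Big\{\psi^2-\frac d{2(1-x)^2}\Big\}.$$
Weighting the law of $Y_t$ by $\rho_t(x)^2$ gives a bounded multiple of $N(0,(1-2x)^{-1}I_d)$. Under that law $\psi$ has $L^8$ norm $O(\sqrt d)$. Hence
$$E_0\{(1+|Y_t|^2/d)\,\rho_t^{(j)}(x)^2\}\le Cd^j,\qquad j=0,1,2.$$
Write $[\chi]=E_{t-1}\{(1+|Y_t|^2/d)\chi^2\}$. Express first and second differences of $\rho_t$ as integrals of its derivatives, and apply Minkowski's inequality. This yields
$$[\rho_{s,t}]\le C,\qquad[\rho_{2,t}-1]+[\rho_{1,t}-\rho_{2,t}]\le Cd\bar h_t^2,\qquad[2\rho_{1,t}-\rho_{2,t}-1]\le Cd^2\bar h_t^4. \tag{7}$$

Each $\rho_{s,t}$ is even in $Y_t$ and has conditional mean $1$. Therefore $A_{s,t}$, $B_t$ and $D_t:=A_{1,t}-A_{2,t}$ are martingales. By (6) and (7),
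$$E_0|A_{s,t}|^2\le(1+8d\bar h_t^2)E_0|A_{s,t-1}|^2+Cd,$$
so that $E_0|A_{s,t}|^2\le Cdt$. Direct calculation gives
$$D_t-D_{t-1}=D_{t-1}(\rho_{2,t}-1)+(A_{1,t-1}+Y_t)(\rho_{1,t}-\rho_{2,t}),$$
$$B_t-B_{t-1}=D_{t-1}(\rho_{2,t}-1)+(A_{1,t-1}+Y_t)(2\rho_{1,t}-\rho_{2,t}-1).$$
The first identity and (7) give
$$E_0|D_t|^2\le(1+Cd\bar h_t^2)E_0|D_{t-1}|^2+Cd^2t\bar h_t^2,$$
whence $E_0|D_t|^2\le Cd^2\log(1+t/n)$. The second identity now gives
$$E_0|B_T|^2\le C\sum_{t\ge1}\Big\{\frac{d^3\log(1+t/n)}{(n+t)^2}+\frac{d^3t}{(n+t)^4}\Big\}\le\frac{Cd^3}n\le Cd^2 .$$
This proves (2). □

### Proof of Theorem 2: lower bound

The function $\Gamma$ is non-decreasing. Theorem 3(b), whose proof is independent of this one, gives $\Gamma(\eta)\ge\frac12\min(\eta,\frac12)$. It remains to bound $\Gamma(0)$.

Let $J(y)=\{1-(d-2)/|y|^2\}y$ and $x=|m_1|^2$. James and Stein (1961) showed that, for $d\ge3$,
$$E|J(Y_1)-m_1|^2=d-(d-2)^2E|Y_1|^{-2}\le d-\frac{(d-2)^2}{d+x}, \tag{8}$$
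where the inequality is Jensen's. This risk equals $2$ when $m_1=0$.

The estimator $T^{-1}\{J(Y_1)+\sum_{t\ge2}Y_t\}$ is therefore minimax, and it shows that $\Gamma(0)\ge1/(3T)$. This suffices for $3\le d<d_0$, for any absolute constant $d_0$. We now assume $d\ge d_0$, with $d_0\geq512$ sufficiently large.

**Step 1. The estimator.** Let $a=2^{-14}$ and $n=\min(T,\lfloor a^2d/4\rfloor)\ge1$. Divide $\{1,\dots,n\}$ into the non-empty blocks
$$I_j=\{2^j,\dots,2^{j+1}-1\}\cap\{1,\dots,n\},\qquad j=0,\dots,k,$$
of sizes $n_j$. Say that block $j$ *passes* if $\sum_{t\in I_j}(|Y_t|^2-d)\le ad$.

Let $\tau$ be the first block that does not pass, with $\tau=k+1$ if all pass. Put $N=\sum_{j<\tau}n_j$, and define
$$T\delta=\begin{cases}J(Y_1)+\sum_{t\ge2}Y_t,&\tau=0,\\[2pt]\sum_{t>N}Y_t,&\tau\ge1.\end{cases}$$

Fix $P\in\mathcal P$. Let $W=T(\delta-\theta_T^{**})$ and $\beta=P(\tau\ge1)$, so that $\beta\le EN$. We must show that $E|W|^2\le dT$.

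Let $M_j$, $S_j$ and $e_j$ be the sums over $I_j$ of $m_t$, $\epsilon_t$ and $|m_t|^2$ respectively. Set $S_{k+1}=0$ and $n_{k+1}=0$. The innovations after the stopping time $N+n_\tau$ are independent of the history up to that time. Hence
$$E(|W|^2;\tau\ge1)=E\Big\{\Big|S_\tau-\sum_{j<\tau}M_j\Big|^2+d(T-N-n_\tau);\ \tau\ge1\Big\}, \tag{9}$$
$$E(|W|^2;\tau=0)\le E|J(Y_1)-m_1|^2+d(T-1)(1-\beta). \tag{10}$$

**Step 2. The block that fails.** Since $n_j\le2n_{j-1}$, we have $\sum_{j\ge1}n_jP(\tau\ge j)\le2EN$. The vector $S_j$ is $N(0,n_jI_d)$ and is independent of the event $\{\tau\ge j\}$. Thus
$$E(|S_\tau|^2-dn_\tau;\tau\ge1)\le\sqrt{8d}\,EN,\qquad E(|S_\tau|^2;\tau\ge1)\le4d\,EN. \tag{11}$$

**Step 3. The blocks that pass.** For $0<\lambda\le1/2$,
$$E_{t-1}e^{-\lambda(|Y_t|^2-d)}=e^{\lambda d}(1+2\lambda)^{-d/2}e^{-\lambda|m_t|^2/(1+2\lambda)}\le e^{\lambda^2d-\lambda|m_t|^2/2}.$$
Iterate this over block $j$. Conditionally on the history before the block,
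$$E(e^{\lambda e_j/2};\ \text{block }j\text{ passes})\le\exp(\lambda ad+\lambda^2dn_j). \tag{12}$$
Let $X_j=(e_j-4ad)_+$ if block $j$ passes, and $X_j=0$ otherwise. Take $\lambda=(dn_j)^{-1/2}$ in (12) and use $z_+\le e^{z-1}$. This shows that $X_j$ has conditional mean at most $2\sqrt{dn_j}$.

On $\{\tau\ge1\}$ we have $N\ge2^{\tau-1}$, and so $\sum_{j<\tau}\sqrt{n_j}\le4\sqrt N$. Since $|M_j|^2\le n_je_j$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_{j<\tau}M_j\Big|^2\le\Big(\sum_{j<\tau}\sqrt{n_j}\Big)\Big(\sum_{j<\tau}\sqrt{n_j}\,e_j\Big)\le64adN+4\sqrt n\sum_{j=0}^k\sqrt{n_j}\,X_j1_{\{\tau\ge j\}} .$$
The terms with $j\ge1$ contribute at most $16\sqrt{dn}\,EN\le16ad\,EN$ to the expectation. Also $EX_0=\beta(x-4ad)_+$. Therefore
$$E\Big|\sum_{j<\tau}M_j\Big|^2\le80ad\,EN+4\sqrt d\,\beta\,(x-4ad)_+. \tag{13}$$

**Step 4. Minimaxity.** In (9), use $|u-v|^2\le\frac{17}{16}|u|^2+17|v|^2$ together with (11) and (13). Since $\sqrt{8d}+d/4+1360ad\le d/2$, we obtain
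$$E(|W|^2;\tau\ge1)\le dT\beta-d\beta/2+68\sqrt d\,\beta\,(x-4ad)_+ .$$
Adding (10) and using (8),
$$E|W|^2\le dT+\beta\{d/2+68\sqrt d\,(x-4ad)_+\}-\frac{(d-2)^2}{d+x}. \tag{14}$$

If $x\le4ad$, the right side is at most $dT$, because $d/2\le(d-2)^2/\{(1+4a)d\}$.

If $x>4ad$, then (12) with $j=0$ and $\lambda=a/2$ gives $\beta\le e^{-ax/16}$. As $d<x/(4a)$, the product
$$(d+x)\,\beta\,\{d/2+68\sqrt d\,x\}$$
is bounded by an absolute constant. That constant is less than $(d-2)^2$ once $d_0$ is large enough, so (14) is again at most $dT$. Hence $\bar r(\delta)\le1$.

**Step 5. The gain.** Under $P_0$ all the $M_j$ vanish. By Chebyshev's inequality, block $j$ fails its test with probability at most $2n_j/(a^2d)$. Thus $E_0N\ge n\{1-2n/(a^2d)\}$. Equations (9)–(11) give
$$1-r(P_0,\delta)\ge\frac nT\Big(1-\sqrt{8/d}\Big)\Big(1-\frac{2n}{a^2d}\Big)-\frac2{dT}.$$
The right side is at least $n/(4T)\ge c\min(1,d/T)$. If $d/T\to\infty$, then eventually $n=T$, and the right side tends to $1$. □

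### Proof of Theorem 3

After a linear change of parameter we may assume that $V=I_p$. Then $H_t=x_t'x_t$ and $\sum_t\operatorname{tr}H_t=p$. With $g=\delta-\hat\theta_T$ and $S=\sum_tx_t\epsilon_t$, we have $r(P,\delta)=E_P|g+S|^2/p$.

**(a)** By Lemma 2 we may take $P=P_0$. Put $\kappa=\Lambda^{1/6}$, and assume $\kappa<1/9$, since otherwise there is nothing to prove. Let
$$G_t=H_t/\kappa^2,\qquad W_t=(I+G_t)(I-G_t)^{-1}.$$
Then $\sum_t\operatorname{tr}G_t^2=\kappa^2$, so every eigenvalue of $G_t$ lies in $[0,\kappa]$. Define a mixture by $U_0\sim N(0,\kappa^2I_p)$ and
$$m_t=-\kappa^{-2}(I+W_t)x_t'U_{t-1},\qquad Z_t=W_t^{-1}Y_t,\qquad U_t=U_{t-1}+x_t(\epsilon_t+Z_t).$$

All these variables are jointly Gaussian. Suppose that $U_{t-1}$ is $N(0,\kappa^2I_p)$ and independent of $Y^{t-1}$. Then
$$\operatorname{Var}(Y_t)=I+4G_t(I-G_t)^{-2}=W_t^2,\qquad\operatorname{Cov}(U_{t-1}+x_t\epsilon_t,Z_t)=-x_t .$$
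It follows that $\operatorname{Cov}(U_t,Z_t)=0$ and $\operatorname{Var}(U_t)=\kappa^2I_p$. By induction the $Y_t$ are independent $N(0,W_t^2)$, and $U_T$ is independent of $Y$. Call this law of the data $Q$. The same calculation, which needs only that the eigenvalues of $G_t$ be less than $1$, verifies Example 2, where $G_t=I/N$.

Since $S=U_T-U_0-\sum_tx_tZ_t$, conditioning on $Y$ gives
$$\sqrt{p\,\bar r(\delta)}\ge\|g+E(S\mid Y)\|_Q\ge\Big\|g-\sum_tx_tW_t^{-1}Y_t\Big\|_Q-\kappa\sqrt p .$$
On the other hand,
$$\sqrt{p\,r(P_0,\delta)}=\Big\|g+\sum_tx_tY_t\Big\|_{P_0}.$$
Let $\ell=dQ/dP_0$ and $d\mu=\min(1,\ell)\,dP_0$. Both norms decrease when taken in $L^2(\mu)$. The triangle inequality then gives
$$\sqrt{r(P_0,\delta)}+\sqrt{\bar r(\delta)}\ge p^{-1/2}\|F\|_\mu-\kappa,\qquad F=2\sum_tx_t(I+G_t)^{-1}Y_t. \tag{15}$$

Under $P_0$ the vector $F$ is centred Gaussian, with $E_0|F|^2\ge4p/(1+\kappa)^2$ and $E_0|F|^4\le3(E_0|F|^2)^2$.

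Next, $(1-\ell)_+\le2|1-\sqrt\ell|$, and $E_0(1-\sqrt\ell)^2$ is at most the Kullback–Leibler divergence of $P_0$ from $Q$. That divergence is a sum over the eigenvalues $w$ of the matrices $W_t$:
$$\sum_w\tfrac12(w^{-2}-1+2\log w)\le\sum_w(\log w)^2\le2.1^2\sum_t\operatorname{tr}G_t^2=(2.1\kappa)^2 .$$
By the Cauchy–Schwarz inequality,
$$\|F\|_\mu^2=E_0[\,|F|^2\{1-(1-\ell)_+\}]\ge(1-7.5\kappa)\,E_0|F|^2 .$$
The right side of (15) is therefore at least $2(1-\kappa)(1-7.5\kappa)-\kappa\ge2-18\kappa$.

**(b)** The upper bounds follow from (a) and the inequality $\Gamma_\infty(\eta)\le\eta$.

For the lower bounds, let $u\ge0$. Define $\delta$ by moving $\hat\theta_T$ a distance $u\sqrt p$ towards the origin, stopping there if the origin is reached. Then $|g+S|\le|S|+u\sqrt p$ always, and $|g+S|=(|S|-u\sqrt p)_+$ under $P_0$. With $c_p=E|S|/\sqrt p$, this gives
$$\bar r(\delta)\le1+2c_pu+u^2,\qquad r(P_0,\delta)\le1-2c_pu+u^2 .$$
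Here $c_p\le1$, and $c_p^2\ge2/\pi$ because $|S|\ge\sum_i|S_i|/\sqrt p$. Also $c_p^2\ge1-1/p$, because $\operatorname{Var}|S|\le1$ by the Gaussian Poincaré inequality.

Taking $u=\min(1,\sqrt{1+\eta}-1)$ gives $\bar r(\delta)\le1+\eta$ and $r(P_0,\delta)\le(1-u)^2+2/p$. This is the first lower bound.

Taking $u$ to solve $2c_pu+u^2=\eta$ gives
$$1-r(P_0,\delta)\ge\eta-2u^2\ge\eta-\pi\eta^2/4 ,$$
which implies the second. □
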